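\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{(\arabic{ass})}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\A}{\mathsf{A}}
\renewcommand{\O}{\mathsf{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Osband's Principle for Identification Functions\\ without the Richness Assumption}
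\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
By Osband's principle, two strict identification functions of a statistical functional differ by an invertible matrix, provided that they satisfy a richness assumption. We remove this assumption. For a surjective, mixture-continuous functional with values in $\R^k$ that is elicited by a continuous expected score, every identification function has rank at most $k$ at every interior point. It is strict there exactly if its rank is $k$, and it then generates all others. Without elicitability the principle can fail on a hypersurface, and under the usual Jacobian condition it holds outside countably many Lipschitz hypersurfaces.
\end{abstract}

\noindent\textit{Keywords:} Elicitability; Identification function; Mapping degree; Osband's principle; Z-estimation.\\
\textit{MSC2020 classes:} 62C07; 62F10; 55M25

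\section{Introduction and informal statement of main results}

Let $T$ be a statistical functional, for instance the mean or a vector of quantiles, which assigns a value $T(F)$ to the distribution $F$ of an observation $Y$. An identification function $V(x,y)$ has mean zero when $x$ is this value, and a strict one has mean zero for no other $x$. Such functions supply the estimating equations of Z- and GMM-estimation \citep{Huber1967,Hansen1982} and the test statistics of forecast calibration \citep{NZ2017}. For both purposes one wants to know which identification functions exist and which of them are strict. Our main result, Theorem~\ref{thm:main}, answers these questions under hypotheses that concern the functional alone.

We use the setting of \citet{Gneiting2011}. Observations lie in $\O\subseteq\R^d$, their distribution belongs to a non-empty class $\F$, and forecasts lie in $\A\subseteq\R^k$. The functional maps each $F\in\F$ to a subset $T(F)$ of $\A$. If all these sets are singletons, we call $T$ point-valued and treat it as a map into $\A$. The level sets of $T$ are $\Lev_x=\{F\in\F\mid x\in T(F)\}$. All functions $V$ on $\A\times\O$ are taken to be $\F$-integrable, meaning that $\bar V(x,F)=\int V(x,y)\,\mathrm dF(y)$ exists and is finite for all $x\in\A$ and $F\in\F$.

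\begin{definition}[Identification function, rank and elicitability]\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A map $V:\A\times\O\to\R^\ell$ is an \emph{identification function} for $T$ if $\bar V(x,\cdot)$ vanishes on $\Lev_x$ for all $x\in\A$. It is \emph{strict at $x$} if $\bar V(x,\cdot)$ vanishes nowhere else on $\F$, and \emph{strict} if it is strict at every $x\in\A$.
\item The \emph{rank} $r_V(x)$ is the dimension of the linear span of $\bar V(x,\F)=\{\bar V(x,F)\mid F\in\F\}$.
\item A point-valued $T$ is \emph{elicited} by a scoring function $S:\A\times\O\to\R$ if $T(F)$ is the unique minimiser of $\bar S(\cdot,F)$ for all $F\in\F$.
\end{enumerate}
\end{definition}

Multiplying an identification function by a matrix $h(x)$ gives another one. \citet[Theorem 4]{DFZ2022} prove the following converse. Let $\F$ be convex, and let $V$ be a strict $\R^k$-valued identification function that satisfies the richness assumption
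\begin{equation}\label{V1}
0\in\interior\big(\bar V(x,\F)\big) \tag{V1}
\end{equation}
at all $x\in\interior(\A)$. Then every $\R^k$-valued identification function $V'$ has, at these points, the form
\begin{equation}\label{eq:principle}
\bar V'(x,F)=h(x)\bar V(x,F)\qquad\text{for all }F\in\F,
\end{equation}
and $h(x)$ is invertible if $V'$ is strict and satisfies \eqref{V1} as well.

Condition \eqref{V1} forces $T$ to attain every value in $\interior(\A)$, and Remark 5 of that paper shows that neither this surjectivity nor convexity can simply be omitted. We ask how far these two properties are sufficient. If $k=1$ and $T$ is continuous, they are, because a strict identification function changes sign at the true value; see \citet{SPWZ2014}. For $k\ge2$ there is no such sign argument. To our knowledge, \eqref{V1} or a variant of it has then always been a hypothesis \citep{Osband1985,FZ2016,FK2021}.

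The answer depends on elicitability. Suppose that $T$ is surjective, continuous along mixtures, and elicited by a scoring function with continuous expectation. Theorem~\ref{thm:main} states that every identification function $V$ satisfies
\begin{equation}\label{eq:rank}
r_V(x)\le k\qquad\text{and}\qquad \Big(V\text{ is strict at }x\iff r_V(x)=k\Big)
\end{equation}
at every $x\in\interior(\A)$, and that \eqref{eq:principle} holds as soon as $r_V(x)=k$. Thus \eqref{V1} becomes a conclusion, and strictness reduces to linear independence. The functions $V$ and $V'$ may have any number of components and need no regularity in $x$.

Without elicitability, \eqref{eq:principle} can fail at interior points, as Example~\ref{ex:ratio} shows. Theorem~\ref{thm:general} proves that such points are rare. Under the Jacobian condition of Z-estimation they form a set of dimension at most $k-1$, and under continuity alone they form a nowhere dense set. Finally, Proposition~\ref{prop:face} describes all identification functions, and all strict ones, at an arbitrary point of $\A$. It needs only convexity, so it covers exceptional points and boundary points too. The next three examples illustrate these results.

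\begin{exmp}[Pseudo-true parameters]\label{ex:mle}
Let $(P_x)_{x\in\A}$ be a model with densities $p_x$, where $\A$ is open, and let $\F$ be a convex class containing the model. Put $S(x,y)=-\log p_x(y)$ and suppose that each $\bar S(\cdot,F)$ has a well-separated minimiser $T(F)$, the pseudo-true parameter \citep{White1982}. Then $T$ is surjective because $T(P_x)=x$. Suppose also that $\bar S(\cdot,F)$ can be differentiated under the integral, so that $V(x,y)=\nabla_x\log p_x(y)$ is an identification function. In a regular model, the derivative of $z\mapsto\bar V(x,P_z)$ at $z=x$ is the non-singular Fisher information, and hence $r_V(x)=k$. By \eqref{eq:rank}, the expected likelihood equation has exactly one root for every $F\in\F$. By \eqref{eq:principle}, every unbiased estimating function for $T$ agrees in expectation with a matrix multiple of $V$.
\end{exmp}

\begin{exmp}[A ratio of complex means]\label{ex:ratio}
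Identify $\A=\R^2$ with $\CC$ and let $\O=\O_0\cup\O_1\subset\CC^2$, where
\[
\O_0=(0,\infty)\times[0,\infty),\qquad \O_1=\{(y_1,y_2)\mid \im y_1>0>\im y_2\}.
\]
Let $\F$ consist of all distributions on $\O$ with finite mean. Then $\E_FY_1\neq0$, and the functional $T(F)=\E_FY_2/\E_FY_1$ has the strict identification function $V(x,y)=xy_1-y_2$. It is continuous along mixtures, and the Jacobian of $\bar V(\cdot,F)$ is always invertible. It is also surjective. The point mass at $(1,x)$ has value $x\in[0,\infty)$, and the point mass at $(e^{i\theta/2},\rho e^{-i\theta/2})$ has value $\rho e^{-i\theta}$ for $\rho>0$ and $\theta\in(0,2\pi)$.

For $x\in[0,\infty)$, however, $\im V(x,\cdot)$ is zero on $\O_0$ and positive on $\O_1$, so \eqref{V1} fails. Put
\[
V'(x,y)=V(x,y)+i\,\one\{x\in[0,\infty),\ y\in\O_1\}.
\]
For such $x$, either of $\bar V(x,F)=0$ and $\bar V'(x,F)=0$ implies $F(\O_1)=0$, and then the two expectations agree. So $V'$ is strict. But for $y=(i,-i)$ we have $V(x,2y)=2V(x,y)$ and $V'(x,2y)\neq2V'(x,y)$. Hence \eqref{eq:principle} fails on the whole half-line $[0,\infty)$.
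\end{exmp}

\begin{exmp}[Mean and variance]
Consider the pair (mean, variance) on all distributions on $\R$ with finite variance, with $\A=\R\times[0,\infty)$. It is elicited by
\[
S(x,y)=x_1^2-2x_1y+(x_2+x_1^2)^2-2(x_2+x_1^2)y^2,
\]
so \eqref{eq:rank} applies where $x_2>0$. At a boundary point $x=(x_1,0)$ the level set is $\{\delta_{x_1}\}$. There, each of the linearly independent scalar functions $|y-x_1|^p$, $0<p\le2$, is strict by itself. Both \eqref{eq:principle} and \eqref{eq:rank} fail at such points, and Proposition~\ref{prop:face} takes their place.
\end{exmp}

\section{Formal statement of main results}

The linear algebra behind \eqref{eq:principle} goes back to \citet{Osband1985}, \citet{FZ2016} and \citet{Fissler2017}. It has a counterpart for unbiased estimators of zero in \citet{Hoeffding1977}. Proposition~\ref{prop:face} carries it out on a face of $\F$; an analogous restriction is used for e-variables by \citet{Clerico2026}. Codimensions of level sets are studied by \citet{FK2021} and \citet{Jia2026} in order to bound elicitation complexity. The main new step is the degree argument for Theorem~\ref{thm:main}. It uses two known tools: the monotonicity of expected scores along mixtures \citep{Nau1985,FZ2019}, and the lifting of maps skeleton by skeleton, as in the Vietoris theorem of \citet{Smale1957}.

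Throughout, $\F$ is convex. Each result specifies which of the following assumptions it uses.

\begin{ass}\label{ass:onto}
The functional $T$ is point-valued and attains every value in $\interior(\A)$. For all $F,G\in\F$ with $T(F)\in\interior(\A)$, we have $T((1-\eps)F+\eps G)\to T(F)$ as $\eps\downarrow0$.
\end{ass}

\begin{ass}\label{ass:score}
The functional $T$ is elicited by a scoring function $S$ such that $\bar S(\cdot,F)$ is continuous on $\interior(\A)$ for every $F\in\F$.
\end{ass}

\begin{ass}\label{ass:jac}
For every $x\in\interior(\A)$ there is at least one $F\in\Lev_x$ such that $\bar V(\cdot,F)$ is differentiable at $x$ with an invertible Jacobian.
\end{ass}

The limit in Assumption~\ref{ass:onto} is the mixture-continuity of \citet{FZ2019}, required at interior values only. It holds whenever $T(F)$ is a well-separated minimiser of an expected score eliciting $T$, which is the standard condition for consistency of M-estimators \citep[Section 5.2]{vdV1998}. Indeed, $x_\eps=T((1-\eps)F+\eps G)$ satisfies
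\[
(1-\eps)\big(\bar S(x_\eps,F)-\bar S(T(F),F)\big)\le\eps\big(\bar S(T(F),G)-\bar S(T(G),G)\big).
\]
For point-valued $T$ and continuous $\bar V$, Assumption~\ref{ass:onto} is also necessary for \eqref{V1}; see Remark~\ref{rem:necessary}.

For $x\in\A$, collect the distributions that occur with positive weight in a mixture with value $x$:
\[
\F_x=\big\{G\in\F\mid (1-\eps)F+\eps G\in\Lev_x\text{ for some }F\in\F,\ \eps\in(0,1]\big\}.
\]

\begin{prop}\label{prop:face}
Let $x\in\A$, and let $V$ be an $\R^\ell$-valued identification function that is strict at $x$. Let $E$ be the linear span of $\bar V(x,\F_x)$, and let $V':\A\times\O\to\R^m$.
\begin{enumerate}[label=\upshape(\roman*)]
\item We have $\F_x=\{G\in\F\mid\bar V(x,G)\in E\}$. Moreover, $\F_x=\F$ if and only if $0$ lies in the relative interior of $\bar V(x,\F)$.
\item The map $\bar V'(x,\cdot)$ vanishes on $\Lev_x$ if and only if there is $h\in\R^{m\times\ell}$ with $\bar V'(x,G)=h\bar V(x,G)$ for all $G\in\F_x$.
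\item In that case, it vanishes nowhere else if and only if $h$ is injective on $E$ and $\bar V'(x,G)\notin hE$ for all $G\in\F\setminus\F_x$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $v=\bar V(x,\cdot)$ and $v'=\bar V'(x,\cdot)$, and let $C$ be the convex cone $\{tv(F)\mid t\ge0,\ F\in\F\}$.

(i) By strictness, $G\in\F_x$ if and only if $-v(G)\in C$, that is, if and only if $v(G)$ lies in the linear space $C\cap(-C)$. Every non-zero element of this space is therefore of the form $tv(G)$ with $t>0$ and $G\in\F_x$. So the space equals $E$, and $\F_x=v^{-1}(E)$. In particular, $\F_x=\F$ if and only if $C$ is a linear space. By the supporting hyperplane theorem, this holds if and only if $0$ is in the relative interior of $v(\F)$.

(ii) The condition is sufficient because $\Lev_x\subseteq\F_x$. Conversely, let $v'$ vanish on $\Lev_x$. By (i), $\F_x$ is convex, so
\[
\Gamma=\{0\}\cup\{t(v(G),v'(G))\mid t>0,\ G\in\F_x\}
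\]
is a convex cone. If $(1-\eps)F+\eps G\in\Lev_x$ with $\eps\in(0,1]$, then $-(v(G),v'(G))=\frac{1-\eps}{\eps}(v(F),v'(F))$, and $F\in\F_x$ unless $\eps=1$. Hence $\Gamma$ is a linear space. It projects onto $E$, and it contains no point $(0,w)$ with $w\ne0$, since $v(G)=0$ implies $v'(G)=0$. Thus $\Gamma$ is the graph of a linear map on $E$, which we extend to $\R^\ell$.

(iii) Suppose that $v'$ vanishes only on $\Lev_x$. A non-zero $e\in E$ equals $tv(G)$ with $t>0$ and $G\in\F_x\setminus\Lev_x$, so $he=tv'(G)\neq0$. Since $v'(\F_x)$ spans $hE$, the second condition is (i) applied to $v'$. Conversely, under the two conditions, $v'(G)=0$ implies first that $G\in\F_x$ and then that $v(G)=0$.
\end{proof}

Under \eqref{V1} we have $\F_x=\F$ and $E=\R^k$. The proposition then gives \eqref{eq:principle}, and it shows that $h(x)$ is injective for every strict $V'$, with no assumption \eqref{V1} on $V'$.

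\begin{theorem}\label{thm:main}
Let $T$ satisfy Assumptions~\ref{ass:onto} and~\ref{ass:score}. Let $V$ and $V'$ be identification functions for $T$ with values in $\R^\ell$ and $\R^m$. Then the following holds at every $x\in\interior(\A)$.
\begin{enumerate}[label=\upshape(\roman*)]
\item We have $r_V(x)\le k$, and $V$ is strict at $x$ if and only if $r_V(x)=k$. For $\ell=k$, this is further equivalent to \eqref{V1}.
\item If $r_V(x)=k$, there is $h(x)\in\R^{m\times\ell}$ such that
\[
\bar V'(x,F)=h(x)\bar V(x,F)\qquad\text{for all }F\in\F.
\]
If moreover $\ell=k$, then $h(x)$ is unique, and $V'$ is strict at $x$ if and only if $h(x)$ has rank $k$. In this case, if all $\bar V(\cdot,F)$ and $\bar V'(\cdot,F)$ are continuous at $x$, then $h$ is defined near $x$ and continuous at $x$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $D=\interior(\A)$. An \emph{inner ball} is an open ball whose closure lies in $D$. A \emph{polytope} is the convex hull of finitely many elements of $\F$, with its Euclidean topology. Since $\bar S$ is affine in its second argument, it is jointly continuous on $D\times P$ for every polytope $P$.

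\medskip\noindent\emph{Step 1: Continuity on polytopes.} We show three facts.
\begin{enumerate}[label=(\alph*)]
\item If $P$ is a polytope and $Q\subset D$ is compact, then $P\cap T^{-1}(Q)$ is closed.
\item Let $B$ be an inner ball. If, on a segment in $\F$, $T$ takes some value in $B$ and no value in $\partial B$, then it maps the segment into $B$.
\item If $P$ is a polytope and $U\subseteq D$ is open, then $P\cap T^{-1}(U)$ is open in $P$.
\end{enumerate}
For (a), let $F_n\to F$ in $P$ with $T(F_n)\in Q$. Along a subsequence, $T(F_n)\to z\in Q$. Passing to the limit in $\bar S(T(F_n),F_n)\le\bar S(a,F_n)$ for each $a\in\A$ shows that $z=T(F)$.

For (b), the part of the segment that is mapped into $B$ is open by Assumption~\ref{ass:onto}. It equals the part mapped into the closure of $B$, so it is closed by (a).

For (c), let $F\in P$ and $z=T(F)\in U$, and take an inner ball $B\subseteq U$ centred at $z$. The inequality $\min_{\partial B}\bar S(\cdot,G)>\bar S(z,G)$ holds for $G=F$, and hence for all $G$ in a convex neighbourhood of $F$ in $P$. On this neighbourhood $T$ avoids $\partial B$. By (b), it takes its values in $B$.

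\medskip\noindent\emph{Step 2: An approximate right inverse of $T$.} Fix $x\in D$, an inner ball $B$ centred at $x$, and a closed $k$-dimensional cube $K\subset B$ centred at $x$. Let $\eps>0$ be smaller than both $\operatorname{dist}(x,\partial K)$ and $\operatorname{dist}(K,\partial B)$. We construct a continuous, piecewise affine map $\Phi$ from $K$ into a polytope such that
\begin{equation}\label{eq:lift}
|T(\Phi(z))-z|<\eps\qquad\text{for all }z\in K.
\end{equation}

We first claim that for every $\gamma>0$ there is $\delta(\gamma)\in(0,\gamma]$ with the following property. Each $b\in K$ admits $F_b\in\F$ such that, for all $G\in\F$ and $t\in[0,1]$,
\begin{equation}\label{eq:star}
|T(G)-b|<\delta(\gamma)\quad\Longrightarrow\quad\big|T\big((1-t)G+tF_b\big)-b\big|<\gamma.
\end{equation}
For $z\in K$, choose $F^z\in\Lev_z$ and an inner ball $B_z$ centred at $z$ of radius at most $\gamma/2$. The set
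\[
U_z=\Big\{w\in B_z\;\Big|\;\bar S(w,F^z)<\min_{\partial B_z}\bar S(\cdot,F^z)\Big\}
\]
is an open neighbourhood of $z$. Let $T(G)\in U_z$ and put $w_t=T((1-t)G+tF^z)$. Optimality of $w_t$ and of $w_0$ gives
\[
t\big(\bar S(w_t,F^z)-\bar S(w_0,F^z)\big)\le(1-t)\big(\bar S(w_0,G)-\bar S(w_t,G)\big)\le0.
\]
So $w_t\notin\partial B_z$ for all $t\in[0,1]$, and $w_t\in B_z$ by (b). By compactness there is $\delta(\gamma)\in(0,\gamma]$ such that the open ball of this radius about any $b\in K$ lies in some $U_z$. Then $F_b=F^z$ satisfies \eqref{eq:star}, because $b$ and all $w_t$ lie in $B_z$.

Now put $\eps_k=\eps$ and $\eps_{j-1}=\delta(\eps_j/2)/2$ for $j=k,\dots,1$, so that $\eps_{j-1}\le\eps_j/4$. Triangulate $K$ by finitely many simplices of diameter less than $\eps_0$. We define $\Phi$ on the $j$-skeleton by induction on $j$, in such a way that $|T(\Phi(z))-z|<\eps_j$ there. At a vertex $z$, take any $\Phi(z)\in\Lev_z$. Next let $\Delta$ be a $j$-simplex, $j\ge1$, with barycentre $b$. For $z$ in its relative boundary $\partial\Delta$,
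\[
|T(\Phi(z))-b|<\eps_{j-1}+\eps_0\le\delta(\eps_j/2).
\]
Take $F_b$ from \eqref{eq:star} with $\gamma=\eps_j/2$ and set
\[
\Phi\big((1-t)z+tb\big)=(1-t)\Phi(z)+tF_b,\qquad z\in\partial\Delta,\ t\in[0,1].
\]
This extension is continuous and piecewise affine. For $z'\in\Delta$, \eqref{eq:star} gives $|T(\Phi(z'))-z'|<\eps_j/2+\eps_0\le\eps_j$. Only finitely many distributions are chosen in total, so \eqref{eq:lift} follows.

\medskip\noindent\emph{Step 3: A degree.} Let $\hat B=B\cup\{\infty\}$ be the one-point compactification of $B$. Define $\tau:\F\to\hat B$ by $\tau(F)=T(F)$ if $T(F)\in B$, and $\tau(F)=\infty$ otherwise. By (a) and (c), $\tau$ is continuous on every polytope, and $\tau^{-1}(x)=\Lev_x$. Call a continuous map $\Psi$ from $K$ into a polytope \emph{admissible} if $\Psi(\partial K)\cap\Lev_x=\emptyset$. Then $\tau\circ\Psi$ induces a homomorphism of singular homology groups
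\[
H_k(K,\partial K)\longrightarrow H_k\big(\hat B,\hat B\setminus\{x\}\big).
\]
Both groups are infinite cyclic, and the inclusion of $K$ induces an isomorphism. The homomorphism above is an integer multiple of this isomorphism, and we call the integer $\deg\Psi$.

Constant admissible maps have degree $0$. If $(1-t)\Psi+t\Psi'$ is admissible for all $t\in[0,1]$, then $\deg\Psi=\deg\Psi'$ by homotopy invariance. Finally, by \eqref{eq:lift} and the choice of $\eps$, the straight-line homotopy from $T\circ\Phi$ to the inclusion stays in $B$ and avoids $x$ on $\partial K$. Hence $\Phi$ is admissible and $\deg\Phi=1$.

\medskip\noindent\emph{Step 4: $\F_x=\F$.} Suppose that $G\in\F\setminus\F_x$. Then $(1-t)\Phi+tG$ avoids $\Lev_x$ for all $t\in(0,1]$. So $\Phi$ has the same degree as the constant map $G$, a contradiction.

Write $v=\bar V(x,\cdot)$ and $r=r_V(x)$, and let $E$ be the $r$-dimensional span of $v(\F)$. We do not assume that $V$ is strict. Since $\F_x=\F$ and $v$ vanishes on $\Lev_x$, the convex cone generated by $v(\F)$ contains $-v(G)$ for every $G\in\F$. It therefore equals $E$, and $0$ is an interior point of $v(\F)$ relative to $E$. Choose an $r$-simplex in $v(\F)$ with $0$ in its relative interior, and let $P$ be the convex hull of one preimage of each vertex. Then $v$ maps $P$ affinely and bijectively onto this simplex. Consequently there are $c>0$ and a continuous map $\sigma:E\to P$ with
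\begin{equation}\label{eq:sigma}
v(\sigma(e))=\frac{c\,e}{1+|e|}\qquad\text{for all }e\in E.
\end{equation}

\medskip\noindent\emph{Step 5: If $V$ is strict at $x$, then $r=k$.} Let $\Psi=\sigma\circ v\circ\Phi$. For $z\in\partial K$, strictness gives $v(\Phi(z))\ne0$. By \eqref{eq:sigma}, $v((1-t)\Phi(z)+t\Psi(z))$ is a positive multiple of this vector for all $t\in[0,1]$. So all these mixtures are admissible and $\deg\Psi=1$. On the other hand, $\tau\circ\Psi$ factors through maps of pairs
\[
(K,\partial K)\xrightarrow{\;v\circ\Phi\;}(E,E\setminus\{0\})\xrightarrow{\;\tau\circ\sigma\;}\big(\hat B,\hat B\setminus\{x\}\big).
\]
The group $H_k(E,E\setminus\{0\})$ is zero unless $r=k$.

\medskip\noindent\emph{Step 6: If $r\ge k$, then $V$ is strict at $x$.} Take a polytope containing $\Phi(K)$ and $P$. By (a), it meets $\Lev_x$ in a closed set, which is disjoint from the compact set $\Phi(\partial K)$. So there is $\eta\in(0,1)$ such that $(1-t)\Phi+tF$ is admissible for all $F\in P$ and $t\in[0,\eta]$. As $\Phi$ is piecewise affine, $v(\Phi(\partial K))$ is a finite union of convex sets of dimension at most $k-1$. Since $v(P)$ has dimension $r\ge k$, we can pick $F\in P$ with
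\[
v(F)\notin-\tfrac{1-\eta}{\eta}\,v(\Phi(\partial K)).
\]
Then $\Psi=(1-\eta)\Phi+\eta F$ has degree $1$, and $v\circ\Psi$ has no zero on $\partial K$.

Suppose that $v(G)=0$ for some $G\in\F\setminus\Lev_x$. For $t<1$ the map $(1-t)\Psi+tG$ is admissible, because its composition with $v$ is $(1-t)\,v\circ\Psi$. For $t=1$ it is admissible because $G\notin\Lev_x$. Hence $\deg\Psi=0$, a contradiction.

\medskip\noindent\emph{Step 7: Conclusion.} Steps 5 and 6 show that $r\le k$, with equality if and only if $V$ is strict at $x$. For $\ell=k$, Step 4 shows that $r=k$ implies \eqref{V1}, and the converse is clear. This proves (i).

If $r=k$, the existence of $h(x)$ follows from Proposition~\ref{prop:face}(ii) and $\F_x=\F$. For $\ell=k$ we have $E=\R^k$, so Proposition~\ref{prop:face}(iii) gives the criterion for strictness of $V'$. In this case choose $F_1,\dots,F_k\in\F$ such that the matrix $M(z)$ with columns $\bar V(z,F_i)$ is invertible at $z=x$, and define $M'(z)$ in the same way from $V'$. At every $z\in D$ where $M(z)$ is invertible, we have $r_V(z)=k$ and $h(z)=M'(z)M(z)^{-1}$. This gives uniqueness and continuity.
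\end{proof}

The second theorem does not use elicitability, and its first part allows $T$ to be set-valued. A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function over a hyperplane of $\R^k$.

\begin{theorem}\label{thm:general}
Let $V$ be a strict $\R^k$-valued identification function for $T$. Let $N$ be the closure in $\interior(\A)$ of the set of $x\in\interior(\A)$ at which \eqref{V1} fails. At every $x\in\interior(\A)\setminus N$, the conclusions of Theorem~\ref{thm:main}(ii) hold for every identification function $V'$. Moreover:
\begin{enumerate}[label=\upshape(\roman*)]
\item Under Assumption~\ref{ass:jac}, $N$ is contained in countably many Lipschitz hypersurfaces. In particular, it has Hausdorff dimension at most $k-1$ and Lebesgue measure zero.
\item Under Assumption~\ref{ass:onto}, if all $\bar V(\cdot,F)$ are continuous on $\interior(\A)$, then $N$ is nowhere dense.
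\item Let $k\ge2$. Under the hypotheses of both (i) and (ii), \eqref{eq:principle} can fail for a strict $V'$ on a subset of $\interior(\A)$ of dimension $k-1$. Under those of (ii), it can fail on a subset of positive Lebesgue measure.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $D=\interior(\A)$. The assertion on the open set $D\setminus N$ follows from Proposition~\ref{prop:face} as in Step 7 above. Since $\bar V(z,\F)$ is convex, \eqref{V1} fails at $z$ if and only if some unit vector $u$ satisfies
\begin{equation}\label{eq:support}
u^\top\bar V(z,F)\ge0\qquad\text{for all }F\in\F.
\end{equation}

(i) Choose unit vectors $u_1,\dots,u_n$ such that every unit vector is within distance $1/4$ of one of them. Let $N_j$ be the set of $z\in D$ at which \eqref{eq:support} holds for some unit vector $u$ with $|u-u_j|\le1/4$. Then $N$ is the union of the closures $\overline{N_j}$, taken in $D$.

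Fix $j$ and $x\in D$. Let $F$ be as in Assumption~\ref{ass:jac}, with Jacobian $J$. The set $W=\{w\in\R^k\mid|Jw+u_j|<1/4\}$ is non-empty, open, bounded, and bounded away from $0$. Since $\bar V(x,F)=0$, there is $t_0>0$ such that $x+tw\in D$ and
\[
\big|t^{-1}\bar V(x+tw,F)+u_j\big|<\tfrac12\qquad\text{for all }w\in W,\ t\in(0,t_0).
\]
For every unit vector $u$ with $|u-u_j|\le1/4$, this gives $t^{-1}u^\top\bar V(x+tw,F)<-1+\frac34<0$. Hence the open set $\{x+tw\mid w\in W,\ 0<t<t_0\}$ misses $N_j$, and so it misses $\overline{N_j}$.

The rest is a classical covering argument; compare \citet[Chapter IX]{Saks1937}. The open set just found contains $x+Z$ for one of the countably many truncated cones
\[
Z=\{w\in\R^k\mid 0<|w|<\rho,\ e^\top w>c|w|\},
\]
where $\rho,c\in(0,1)$ are rational and $e$ runs through a countable dense set of unit vectors. So $\overline{N_j}$ is the countable union of the sets $M_Z=\{x\in\overline{N_j}\mid(x+Z)\cap\overline{N_j}=\emptyset\}$. Any $x,x'\in M_Z$ with $|x-x'|<\rho$ satisfy $|e^\top(x-x')|\le c|x-x'|$. Every subset of $M_Z$ of diameter less than $\rho$ is thus the graph of a Lipschitz function on a subset of $e^\perp$. This function extends to a Lipschitz function on $e^\perp$, and countably many such subsets cover $M_Z$.

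(ii) By continuity and compactness of the unit sphere, the set of $z\in D$ at which \eqref{eq:support} has a solution is closed in $D$. It therefore equals $N$. Suppose that it contains a non-empty open set $U$. The rank $r_V$ is lower semicontinuous, so after shrinking $U$ it has a constant value $r$ on $U$.

The space of continuous maps $U\to\R^k$ is separable and metrisable under locally uniform convergence. Choose $G_1,G_2,\ldots\in\F$ such that the maps $\bar V(\cdot,G_n)$ are dense in $\{\bar V(\cdot,G)\mid G\in\F\}$. For integers $n,p\ge1$, let $M_{n,p}$ be the set of $z\in U$ at which some unit vector $u$ satisfies \eqref{eq:support} and $u^\top\bar V(z,G_n)\ge1/p$. This set is closed in $U$. To see that its interior is empty, let $z\in M_{n,p}$ and $F\in\Lev_z$. The points $z_\eps=T((1-\eps)F+\eps G_n)$ tend to $z$. For $\eps>0$ they lie outside $M_{n,p}$, because $(1-\eps)\bar V(z_\eps,F)+\eps\bar V(z_\eps,G_n)=0$.

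By Baire's theorem, some $x\in U$ lies in no $M_{n,p}$. Every solution $u$ of \eqref{eq:support} at $x$ is then orthogonal to all $\bar V(x,G_n)$, and hence to $\bar V(x,\F)$. As $0\in\bar V(x,\F)$, it follows that $0$ lies in the relative interior of this set. Choose $F_0,\dots,F_r\in\F$ such that the $\bar V(x,F_i)$ are the vertices of an $r$-simplex with $0$ in its relative interior. For $z$ near $x$, the vectors $\bar V(z,F_1),\dots,\bar V(z,F_r)$ are linearly independent, so they form a basis of the span of $\bar V(z,\F)$. The coordinates of $-\bar V(z,F_0)$ in this basis are continuous in $z$ and positive near $x$. Normalising, we obtain continuous probability weights $\lambda(z)=(\lambda_0(z),\dots,\lambda_r(z))$ with
\begin{equation}\label{eq:weights}
\sum_{i=0}^r\lambda_i(z)\bar V(z,F_i)=0,\qquad\text{that is,}\qquad T\Big(\sum_{i=0}^r\lambda_i(z)F_i\Big)=z.
\end{equation}
So $\lambda$ is a continuous injection of an open subset of $\R^k$ into an $r$-dimensional simplex. Invariance of domain gives $r\ge k$. Then \eqref{V1} holds at $x$, a contradiction.

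(iii) For $k=2$, the first claim is Example~\ref{ex:ratio}. For the second, take a homeomorphism $\psi$ of $\CC$ that maps $[0,1]$ onto an arc of positive area. It exists by \citet{Osgood1903} and the Schoenflies theorem. In the example, replace $T$ by $\psi\circ T$, and replace $x$ by $\psi^{-1}(x)$ in $V$ and $V'$. This preserves the hypotheses of (ii), and \eqref{eq:principle} fails on $\psi([0,\infty))$. For $k>2$, append the means of $k-2$ further real coordinates of the observation to either functional, and the corresponding components $x_i-y_i$ to $V$ and $V'$.
\end{proof}

\begin{rem}[On the assumptions]\label{rem:necessary}
Example~\ref{ex:ratio} shows that Assumption~\ref{ass:score} cannot be dropped from Theorem~\ref{thm:main}. The continuity required in it is needed as well. On the finitely supported distributions on $\O=\{y\in\CC\mid\im y>0\}\cup[0,\infty)$, the functional $(\E_FY)^2$ satisfies Assumption~\ref{ass:onto} with $\A=\CC$. With the square root taken in $\O$, it is elicited by $|\sqrt x-y|^2$. Its strict identification function $\sqrt x-y$ violates \eqref{V1} on $[0,\infty)$.

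Assumption~\ref{ass:onto} is implied by \eqref{V1} in the continuous, point-valued case. More precisely, let $T$ be point-valued, and let $V$ be strict and $\R^k$-valued, with continuous expectations and \eqref{V1} on $\interior(\A)$. Near any interior point $x$ we obtain \eqref{eq:weights} with $r=k$. The distribution $F^*=\sum_i\lambda_i(x)F_i\in\Lev_x$ satisfies
\[
\bar V(z,F^*)=\sum_{i=1}^k\big(\lambda_i(x)-\lambda_i(z)\big)\big(\bar V(z,F_i)-\bar V(z,F_0)\big).
\]
This is a continuous injection multiplied by a continuous invertible matrix. So it has Brouwer degree $\pm1$ at $0$ on all small balls about $x$. The same holds for $\bar V(\cdot,F)$ for every $F\in\Lev_x$, since $x$ remains the only zero along the segment from $F^*$ to $F$. For small $\eps$, the map $\bar V(\cdot,(1-\eps)F+\eps G)$ therefore has a zero in a given small ball, and this zero is $T((1-\eps)F+\eps G)$. Thus, under Assumption~\ref{ass:score} and for strict $\R^k$-valued $V$ with continuous expectations, \eqref{V1} on $\interior(\A)$ is equivalent to Assumption~\ref{ass:onto}.
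\end{rem}

\begin{rem}[Necessity of $\F_x=\F$]
In the setting of Proposition~\ref{prop:face}, suppose that $\F$ consists of atomless distributions and is closed under conditioning on events of positive probability. Then \eqref{eq:principle} holds at $x$ for all identification functions $V'$ if and only if $\F_x=\F$. To see necessity, let $R=\{y\mid V(x,y)\notin E\}$. If $F\in\Lev_x$, all conditional distributions of $F$ lie in $\F_x$. So the integral of $V(x,\cdot)$ with respect to $F$ over any event lies in $E$, and $F(R)=0$. If $G\notin\F_x$, then $G(R)>0$. Split $R$ into $\ell+1$ sets of positive $G$-probability. The expectations of their indicators vanish on $\Lev_x$ and are linearly independent on $\F$. So they cannot all be linear combinations of the $\ell$ components of $\bar V(x,\cdot)$.
\end{rem}

\begin{rem}[Pointwise identities and other classes]
Whenever \eqref{eq:principle} holds at $x$, the function $g(y)=V'(x,y)-h(x)V(x,y)$ has mean zero under every $F\in\F$. Hence $g(y)=0$ if $g$ is locally bounded and continuous at $y$, and $\delta_y$ is a weak limit of members of $\F$ supported in one compact set. This is the limiting argument of \citet{DFZ2022}. Under their approximation and continuity assumptions, the identity $V'(x,y)=h(x)V(x,y)$ for almost all $(x,y)\in\interior(\A)\times\O$ thus holds without \eqref{V1}, for strict $V$ as in Theorem~\ref{thm:main} or Theorem~\ref{thm:general}(i).

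Alternatively, if $\F$ contains a Gaussian location family, completeness of that family gives $g=0$ Lebesgue almost everywhere, with no continuity in $y$. Then \eqref{eq:principle} extends to every absolutely continuous distribution under which $V(x,\cdot)$ and $V'(x,\cdot)$ are integrable. In this way it reaches non-convex classes.

Finally, \eqref{V1} passes from a convex subclass to $\F$. So for strict $\R^k$-valued $V$, Theorem~\ref{thm:main}(ii) needs Assumptions~\ref{ass:onto} and~\ref{ass:score} only on a convex subclass. This covers set-valued functionals such as (quantile, Expected Shortfall) on the continuous distributions with finite mean, with $\A=\{x_1\ge x_2\}$. One takes the subclass with strictly increasing distribution functions and a continuous score from \citet[Corollary 5.5]{FZ2016}.
\end{rem}

\begin{rem}[Scoring functions]
The proofs of Proposition~\ref{prop:face} and Theorem~\ref{thm:main} use only that $\bar V(x,\cdot)$ and $\bar V'(x,\cdot)$ are affine on $\F$. If the expected scores are differentiable on $\interior(\A)$, either role can therefore be played by $F\mapsto\nabla\bar S(x,F)$. Under Assumptions~\ref{ass:onto} and~\ref{ass:score}, this has two consequences.

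First, for strict $V$, the formula $\nabla\bar S(x,F)=h(x)\bar V(x,F)$ of \citet[Theorem 3.2]{FZ2016} holds without their hypothesis \eqref{V1}. Second, suppose that the partial derivatives $\partial_i\bar S(x,\cdot)$, $i=1,\dots,k$, are linearly independent on $\F$ at some $x\in\interior(\A)$. Then $\nabla\bar S(x,F)=0$ implies $x=T(F)$. \citet{FZ2019} show that the expected score of a surjective, mixture-continuous functional has no spurious local minimum. Linear independence excludes all other spurious critical points as well.
\end{rem}

\small
\begin{thebibliography}{99}
\setlength{\itemsep}{2pt}

\bibitem[Clerico(2026)]{Clerico2026}
Clerico, E. (2026). Sequential testing of conditionally constrained hypotheses. \emph{Preprint}, arXiv:2606.06769.

\bibitem[Dimitriadis et~al.(2022)]{DFZ2022}
Dimitriadis, T., Fissler, T., and Ziegel, J. (2022). Osband's principle for identification functions. arXiv:2208.07685.

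\bibitem[Fissler(2017)]{Fissler2017}
Fissler, T. (2017). \emph{On Higher Order Elicitability and Some Limit Theorems on the Poisson and Wiener Space}. PhD thesis, University of Bern.

\bibitem[Fissler and Ziegel(2016)]{FZ2016}
Fissler, T. and Ziegel, J.~F. (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics}, 44(4):1680--1707.

\bibitem[Fissler and Ziegel(2019)]{FZ2019}
Fissler, T. and Ziegel, J.~F. (2019). Order-sensitivity and equivariance of scoring functions. \emph{Electronic Journal of Statistics}, 13(1):1166--1211.

\bibitem[Frongillo and Kash(2021)]{FK2021}
Frongillo, R. and Kash, I.~A. (2021). Elicitation complexity of statistical properties. \emph{Biometrika}, 108(4):857--879.

\bibitem[Gneiting(2011)]{Gneiting2011}
Gneiting, T. (2011). Making and evaluating point forecasts. \emph{Journal of the American Statistical Association}, 106:746--762.

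\bibitem[Hansen(1982)]{Hansen1982}
Hansen, L.~P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50(4):1029--1054.

\bibitem[Hoeffding(1977)]{Hoeffding1977}
Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \emph{Annals of Statistics}, 5(2):278--291.

\bibitem[Huber(1967)]{Huber1967}
Huber, P.~J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, pages 221--233.

\bibitem[Jia(2026)]{Jia2026}
Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: Central moments. \emph{Preprint}, arXiv:2610.24009.

\bibitem[Nau(1985)]{Nau1985}
Nau, R.~F. (1985). Should scoring rules be `effective'? \emph{Management Science}, 31(5):527--535.

\bibitem[Nolde and Ziegel(2017)]{NZ2017}
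Nolde, N. and Ziegel, J.~F. (2017). Elicitability and backtesting: Perspectives for banking regulation. \emph{Annals of Applied Statistics}, 11(4):1833--1874.

\bibitem[Osband(1985)]{Osband1985}
Osband, K.~H. (1985). \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.

\bibitem[Osgood(1903)]{Osgood1903}
Osgood, W.~F. (1903). A Jordan curve of positive area. \emph{Transactions of the American Mathematical Society}, 4(1):107--112.

\bibitem[Saks(1937)]{Saks1937}
Saks, S. (1937). \emph{Theory of the Integral}. Monografie Matematyczne, Warsaw, second edition.

\bibitem[Smale(1957)]{Smale1957}
Smale, S. (1957). A Vietoris mapping theorem for homotopy. \emph{Proceedings of the American Mathematical Society}, 8:604--610.

\bibitem[Steinwart et~al.(2014)]{SPWZ2014}
Steinwart, I., Pasin, C., Williamson, R.~C., and Zhang, S. (2014). Elicitation and identification of properties. In \emph{Proceedings of the 27th Conference on Learning Theory}, pages 482--526.

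\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[White(1982)]{White1982}
White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica}, 50(1):1--25.

\end{thebibliography}

\end{document}
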